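# A SHORT PROOF OF THE CONSISTENCY OF HISTOGRAM BASED ENTROPY ESTIMATORS UNDER $\phi$-MIXING

Claude

*Autonomous unpublished manuscript*

Key Words: Dependent samples; differential entropy; histogram; $\phi$-mixing; uniform integrability.

## ABSTRACT

Lim (2007) stated that the two histogram based entropy estimators of Györfi and van der Meulen (1987) are almost surely consistent for $\phi$-mixing samples. We give a short, self-contained proof that treats both estimators at once. It needs no mixing rate, allows any thresholds tending to zero, and allows cell volumes $h_n\to0$ as small as $n^{-\gamma}$ for any fixed $\gamma<1$. The entropy is assumed finite, and the partitions and the tail of the density must satisfy one of three conditions, which include the setting of Lim's proof. For cubic cells it suffices that the integer part of an observation have finite Shannon entropy. This condition cannot be weakened: whenever it fails, some admissible cubic cells and thresholds make both estimators diverge.

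MATHEMATICS SUBJECT CLASSIFICATION: Primary 62G05; Secondary 62G20.

## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be random vectors in $\mathbb R^d$ with a common law $\mu$ and density $f$. The differential entropy $\mathbf H(f)=-\int f\log f\,dx$ appears in goodness of fit testing, coding and source separation, and it usually has to be estimated from data. We call it finite when $\int|\log f|\,d\mu<\infty$.

A plug-in estimator averages $-\log\widehat f_n$, where $\widehat f_n$ is a density estimate. For independent and identically distributed (IID) samples, Györfi and van der Meulen (1987) studied two such estimators built from a histogram, and Hall and Morton (1993) obtained $\sqrt n$-consistency under regularity conditions. Devroye and Györfi (2021) showed that the behavior of the nearest neighbor estimator depends on the tail of $f$, even when $\mathbf H(f)$ is finite.

For dependent samples, Young and Dunson (2019) bound the bias of a nearest neighbor estimator, and Fortune and Sang (2020) treat a kernel estimator for linear processes. The closest work is Lim (2007), whose Theorem 1 asserts almost sure (a.s.) consistency of both histogram estimators under $\phi$-mixing. His proof, the only one known to us, splits each estimator into four terms. It draws on a Bernstein inequality for mixing sequences, an exponential bound for the $L_1$ error of the histogram, and a lemma on discretized entropies.

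Our proof rests on one observation. The truncated logarithm of a histogram is bounded by $\log n$, so it is enough to estimate the cell probabilities with total error $o(1/\log n)$. Such a modest accuracy follows from a second moment bound. The only tools are the Cauchy–Schwarz and Markov inequalities, the Borel–Cantelli lemma and Vitali's convergence theorem.

Lim's theorem lists no conditions on $f$ or on the shape of the cells, and some are necessary. In particular, the statement is false if finiteness of $\mathbf H(f)$ is the only condition on $f$. Our Theorem 1 proves it for finite $\mathbf H(f)$ under any one of the conditions (a), (b), (c) of Section 2. Condition (a) is the setting in which Lim's proof works, and (c) is the conclusion of his lemma on discretized entropies. Condition (b) is a tail condition. Theorem 2 shows that, for cubic cells, (b) covers every density of finite entropy for which Lim's statement is true.

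Several ingredients are adapted from earlier work. Lemma 1 is a conditional form of the doubling argument of Ibragimov (1962, 1975), and it uses the Cauchy–Schwarz step from his covariance inequality; see Peligrad (1985) for related bounds without mixing rates. Paying a logarithmic factor for an $L_1$ error is familiar from the continuity bound for discrete entropy (Cover and Thomas, 1991). Lemma 3 is a version of the quantization theorem of Rényi (1959). Godavarti (2026) gives a systematic account of entropy convergence through uniform integrability.

Section 2 contains the definitions and three lemmas. Section 3 proves consistency, Section 4 shows that the tail condition is needed, and Section 5 comments on the scope of the results.

## 2. PRELIMINARIES

Write $\mathcal F_a^b=\sigma(X_a,\ldots,X_b)$, with $\mathcal F_1^0$ trivial. Logarithms are natural, $|\cdot|$ is the Euclidean norm or the cardinality of a set, and $\lambda$ is Lebesgue measure.

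**Definition 1.** *The sequence $\{X_i\}$ is $\phi$-mixing if, as $m\to\infty$,*
$$\phi(m)=\sup_k\ \sup\big\{|\mathbf P(B'\mid B)-\mathbf P(B')|:\ B\in\mathcal F_1^k,\ \mathbf P(B)>0,\ B'\in\mathcal F_{k+m}^\infty\big\}\to0 .$$

Throughout, $\{X_i\}$ is $\phi$-mixing and each $X_i$ has density $f$. Neither stationarity nor Lim's regularity condition on $\phi$ is used. The definition enters only in the first lemma.

**Lemma 1.** *Let $\xi_i=\psi(X_i)\in\mathbb R^K$ satisfy $E\xi_i=0$ and $|\xi_i|\le2$, and put $S_{k,j}=\xi_{k+1}+\cdots+\xi_{k+j}$. For each $\beta>1/2$ there is a constant $C$, depending only on $\beta$ and $\phi$, such that*
$$E\big(|S_{k,j}|^2\mid\mathcal F_1^k\big)\le C^2n^{2\beta}\quad\text{a.s., for all }k\ge0\text{ and }0\le j\le n .$$

*Proof.* Let $v(n)\le 2n$ be the least number such that $v(n)^2$ bounds all these conditional expectations a.s. Put $\theta=2^\beta$, and fix $m$ with $2+4\sqrt{\phi(m)}\le\theta^2$. Abbreviate $v=v(n)$.

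Take $j\le n$ and $B\in\mathcal F_1^k$ with $\mathbf P(B)>0$. Let $R$ be $S_{k,j}$ with its first $m$ terms deleted, so that $R=0$ if $j\le m$. By the tower property, $E(|R|^2\mid B)$ and $E|R|^2$ are at most $v^2$. On $\mathcal F_{k+m}^\infty$, the signed measure $\tau=\mathbf P(\cdot\mid B)-\mathbf P$ satisfies $|\tau|(\Omega)\le2\phi(m)$ and $|\tau|\le\mathbf P(\cdot\mid B)+\mathbf P$. Since $ER=0$, the Cauchy–Schwarz inequality gives
$$|E(R\mid B)|=\Big|\int R\,d\tau\Big|\le\sqrt{2\phi(m)}\,\sqrt{2v^2}.$$
As $B$ is arbitrary,
$$\big|E(S_{k,j}\mid\mathcal F_1^k)\big|\le2m+2\sqrt{\phi(m)}\,v\quad\text{a.s.}\tag{1}$$

Now write a sum of at most $2n$ terms as $S_{k,j}+S_{k+j,j'}$ with $j,j'\le n$, and expand its squared norm. In the cross term, condition first on $\mathcal F_1^{k+j}$ and apply (1). This gives
$$v(2n)^2\le2v^2+2v\big(2m+2\sqrt{\phi(m)}\,v\big)\le(\theta v+2m)^2 .$$
With $c=2m/(\theta-1)$, we get $v(2n)+c\le\theta\,(v(n)+c)$. Hence $v(2^i)\le(2+c)2^{i\beta}$, and $v(n)\le(2+c)(2n)^\beta$ by monotonicity. □

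For a set $I$ of indices, let $\mu_I$ be the empirical measure of $\{X_i:i\in I\}$. For a family $\mathcal Q$ of disjoint Borel sets, write
$$\|\mu_I-\mu\|_{\mathcal Q}=\sum_{A\in\mathcal Q}|\mu_I(A)-\mu(A)| .$$

**Lemma 2.** *Let $\mathcal Q_n$ be nonrandom partitions of $\mathbb R^d$ into $O(n^\kappa)$ Borel sets, where $\kappa<1$. Let $I=I_n$ be nonrandom intervals of indices with $n/3\le|I|\le n$. Then $\|\mu_I-\mu\|_{\mathcal Q_n}=O(1/\log^2n)$ a.s.*

*Proof.* Put $\xi_i=\big(\mathrm I(X_i\in A)-\mu(A)\big)_{A\in\mathcal Q_n}$, so that $|\xi_i|\le\|\xi_i\|_1\le2$. Cut $I$ into $r=\lceil\log^3n\rceil$ consecutive, possibly empty, blocks of length at most $\ell=\lceil n/r\rceil$, and set
$$T_s=\frac1{2\ell}\Big\|\sum_{i\in\text{block }s}\xi_i\Big\|_1\in[0,1].$$
Choose $\beta\in(1/2,1-\kappa/2)$. By Cauchy–Schwarz and Lemma 1, the conditional mean of $T_s$ given all earlier observations is at most $C|\mathcal Q_n|^{1/2}\ell^{\beta-1}$. This is bounded by a negative power of $n$, and hence by $1/r$, for large $n$.

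Since $e^t\le1+2t$ on $[0,1]$, successive conditioning gives $E\exp(\sum_sT_s)\le(1+2/r)^r\le e^2$. Therefore $\mathbf P(\sum_sT_s>2\log n)\le e^2/n^2$. By the Borel–Cantelli lemma, a.s. for all large $n$,
$$\|\mu_I-\mu\|_{\mathcal Q_n}\le\frac{2\ell}{|I|}\sum_sT_s\le\frac{12\,\ell\log n}{n}=O(1/\log^2n).\qquad\square$$

We turn to the histogram cells. Let $\mathcal P_n$ be a nonrandom, finite or countable family of disjoint Borel sets, each of volume $h_n$, whose union has $\mu$-measure one. Put $g_n=\mu(A)/h_n$ on $A\in\mathcal P_n$, and $g_n=0$ outside the cells.

**Definition 2.** *The families $\mathcal P_n$ are approximating if, for each Borel set $B\subset\{f>0\}$ of finite volume, there are unions $B_n$ of cells of $\mathcal P_n$ with $\lambda(B\,\Delta\,B_n)\to0$.*

This is the condition of Abou-Jaoude (1976), which Lim assumes in his Lemma 6. Cubic grids with $h_n\to0$ satisfy it. Let $H(\lfloor X_1\rfloor)$ be the Shannon entropy of the coordinatewise integer part of $X_1$. We will assume **any one** of the following conditions.

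- **(a)** The $\mathcal P_n$ are approximating and $\sup_n|\mathcal P_n|h_n<\infty$.
- **(b)** The $\mathcal P_n$ are approximating, the cell diameters are uniformly bounded, and $H(\lfloor X_1\rfloor)<\infty$.
- **(c)** $\mathbf H(g_n)\to\mathbf H(f)$.

Lim works under (a), since he uses $|\mathcal P_n|h_n<1$ to obtain his inequality (8). He also relies on (c), which is the conclusion of his Lemma 3. We include (c) so that every case in which that conclusion holds is covered. It is not assumed when we treat (a) and (b).

**Lemma 3.** *If $\mathbf H(f)$ is finite and one of (a), (b), (c) holds, then $\log g_n\to\log f$ in $L_1(\mu)$.*

*Proof.* Assume (a) or (b). Averaging over cells is a contraction of $L_1(\lambda)$, and it moves the indicator of a set $B$ in Definition 2 by at most $2\lambda(B\,\Delta\,B_n)$. Approximating $f$ by simple functions therefore gives $\int|g_n/f-1|\,d\mu\le\int|g_n-f|\,dx\to0$. So $\log g_n\to\log f$ in $\mu$-measure, and by Vitali's theorem it remains to prove uniform integrability.

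There is a function $q\ge0$ with $\log q\in L_1(\mu)$ such that $h_n\sum_{A\in\mathcal P_n}\sup_Aq$ is bounded in $n$. Under (a), take $q=1$. Under (b), let $q(x)$ be the $\mu$-measure of the unit lattice cube containing $x$, so that $\int|\log q|\,d\mu=H(\lfloor X_1\rfloor)$. If $b$ bounds the diameters, then $\sup_Aq\le\mu(y+[-b-1,b+1]^d)$ for every $y\in A$. Integrating over $y$ gives $h_n\sum_A\sup_Aq\le(2b+2)^d$.

Now, $\mu$-almost everywhere,
$$|\log g_n|\le|\log f|+|\log q|+\log^+(g_n/f)+\log^+(q/g_n).$$
The first two terms are fixed integrable functions. The last two are bounded in $L_2(\mu)$, because $(\log^+t)^2\le t$ and
$$\int\frac{g_n}{f}\,d\mu\le1,\qquad\int\frac q{g_n}\,d\mu\le h_n\sum_A\sup_Aq .$$
This proves uniform integrability.

Under (c), put $u_n=\log(g_n/f)$. Then $\int(e^{u_n}-1-u_n)\,d\mu\le\mathbf H(g_n)-\mathbf H(f)\to0$. For each $\epsilon>0$ there is a $C_\epsilon$ with $|u|\le\epsilon+C_\epsilon(e^u-1-u)$ for all real $u$. Hence $\int|u_n|\,d\mu\to0$. □

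## 3. HISTOGRAM BASED ENTROPY ESTIMATORS

Let $a_n>0$ be nonrandom thresholds, and let $I,J$ be sets of indices. The histogram $\widehat f_n$ equals $\mu_I(A)/h_n$ on $A\in\mathcal P_n$ and vanishes outside the cells. Put $L_n=\log\widehat f_n$ where $\widehat f_n\ge a_n$, and $L_n=0$ elsewhere. Both estimators have the form
$$-\int L_n\,d\mu_J .\tag{2}$$

The integral estimator $\mathbf H_{1n}$ takes $I=J=\{1,\ldots,n\}$. The split sample estimator $\mathbf H_{2n}$ takes $J=\{1,\ldots,[n/2]\}$ and $I=[n/2]+J$, and it uses the strict inequality $\widehat f_n>a_n$ in $L_n$. These are (10) and (11) of Lim (2007). The proof below applies to either inequality.

**Theorem 1.** *Let $\{X_i\}$ be $\phi$-mixing with common density $f$. Suppose that $\mathbf H(f)$ is finite and that one of (a), (b), (c) holds. Assume*

*(i) $a_n\to0$; (ii) $h_n\to0$; (iii) for some $\gamma\in(0,1)$, $h_n\ge n^{-\gamma}$ for all large $n$.*

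*Then $\mathbf H_{1n}\to\mathbf H(f)$ and $\mathbf H_{2n}\to\mathbf H(f)$ a.s.*

In place of (iii), Lim requires convergence of $\sum\exp(-nh_n^2)$ or of $\sum\exp(-nh_n^2a_n^2)$. Either requirement forces $nh_n^2\to\infty$, and so implies (iii) with $\gamma=1/2$.

*Proof.* Lemma 3 has two immediate consequences:
$$\mu(g_n\le t_n)\to0\ \text{ if }t_n\to0,\qquad\int_{B_n}|\log g_n|\,d\mu\to0\ \text{ if }\mu(B_n)\to0 .\tag{3}$$

We first show that
$$\|\mu_I-\mu\|_{\mathcal P_n}+\|\mu_J-\mu\|_{\mathcal P_n}=o(1/\log n)\quad\text{a.s.}\tag{4}$$
Put $\delta=(1-\gamma)/2$ and $D_n=\{g_n<n^{-\delta}\}$. By (3),
$$\delta\,\mu(D_n)\log n\le\int_{D_n}|\log g_n|\,d\mu\to0 .$$
Each cell outside $D_n$ has probability at least $n^{-\delta}h_n\ge n^{-(1-\delta)}$. These cells and the single set $D_n$ thus form a partition $\mathcal Q_n$ with at most $n^{1-\delta}+1$ members. The cells inside $D_n$ contribute at most $\mu_I(D_n)+\mu(D_n)$ to $\|\mu_I-\mu\|_{\mathcal P_n}$, so
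$$\|\mu_I-\mu\|_{\mathcal P_n}\le\|\mu_I-\mu\|_{\mathcal Q_n}+2\mu(D_n).$$
The same holds for $J$, and Lemma 2 gives (4).

Fix a sample path on which (4) holds. The rest of the argument is deterministic. For large $n$ we have $1/n\le h_n\le1$, so the nonzero values of $\widehat f_n$ lie in $[1/n,n]$ and $|L_n|\le\log n$. As $L_n$ is constant on cells,
$$\Big|\int L_n\,d\mu_J-\int L_n\,d\mu\Big|\le\|\mu_J-\mu\|_{\mathcal P_n}\log n\to0 .\tag{5}$$

Next, fix $\epsilon\in(0,1/2]$ and put $B_n=\{|\widehat f_n-g_n|>\epsilon g_n\}$. Then
$$\mu(B_n)\le\epsilon^{-1}\|\mu_I-\mu\|_{\mathcal P_n}=o(1/\log n).$$
Outside $B_n$ we have $|\log\widehat f_n-\log g_n|\le2\epsilon$ $\mu$-almost everywhere, and $L_n=\log\widehat f_n$ there unless $g_n\le2a_n$. Therefore
$$\int|L_n-\log g_n|\,d\mu\le2\epsilon+\mu(B_n)\log n+\int_{B_n\cup\{g_n\le2a_n\}}|\log g_n|\,d\mu .$$
By (3) and (i), the right side tends to $2\epsilon$. Since $\epsilon$ is arbitrary, Lemma 3 gives $\int L_n\,d\mu\to\int\log f\,d\mu=-\mathbf H(f)$. Together with (5), this shows that (2) converges to $\mathbf H(f)$. □

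## 4. NECESSITY OF THE TAIL CONDITION

This section is not needed for Theorem 1. It shows that the tail condition in (b) excludes only densities for which Lim's statement fails.

**Theorem 2.** *Let $\{X_i\}$ be $\phi$-mixing with common density $f$, and suppose that $H(\lfloor X_1\rfloor)=\infty$. Then there are cubic grids and thresholds, with $a_n\to0$, $h_n\to0$ and $a_nh_n\ge n^{-1/4}$ for large $n$, such that $\mathbf H_{1n}\to\infty$ and $\mathbf H_{2n}\to\infty$ a.s.*

*Proof.* Fix an integer $k\ge1$. Let $\mathcal C_k$ be the grid of side $1/k$ that refines the unit lattice, and let $g$ be the average of $f$ over its cells. Then $g\le k^d$ and $\mathbf H(g)\ge H(\lfloor X_1\rfloor)-d\log k=\infty$. So there is an $\alpha_k\in(0,1/k)$, which is not a value of $g$, such that
$$M_k=-\int_{\{g>\alpha_k\}}g\log g\,dx>k .$$

Compute the estimators with the fixed grid $\mathcal C_k$ and the fixed threshold $\alpha_k$. Choose finitely many cells whose complement has probability less than $\alpha_kk^{-d}$, and apply Lemma 2 to the partition formed by these cells and that complement. It follows that, a.s., the cells passing the threshold are eventually exactly those with $g>\alpha_k$, and both estimators converge to $M_k$.

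We can therefore choose $n_1<n_2<\cdots$ with $n_k^{-1/4}\le\alpha_kk^{-d}$ such that, with probability at least $1-2^{-k}$, both of these estimators exceed $k$ for all $n\ge n_k$. Use $\mathcal P_n=\mathcal C_k$ and $a_n=\alpha_k$ for $n_k\le n<n_{k+1}$. The Borel–Cantelli lemma completes the proof. □

These grids and thresholds satisfy (i)–(iii) and both of Lim's series conditions. For an example, let $p_j$, $j\ge2$, be probabilities proportional to $1/(j\log^2j)$, and let $f$ be the indicator of $\bigcup_j[j,j+p_j)$. Then $\mathbf H(f)=0$, while $H(\lfloor X_1\rfloor)=-\sum p_j\log p_j=\infty$. Thus finite differential entropy alone does not give Lim's conclusion, even for IID samples from a bounded density. His Lemma 3 also fails here, since $\mathbf H(g_n)=\infty$ on each grid $\mathcal C_k$.

## 5. DISCUSSION

Theorems 1 and 2 give an exact criterion for $\phi$-mixing samples with finite $\mathbf H(f)$. The estimators are a.s. consistent for all cubic grids and thresholds satisfying (i)–(iii) if and only if $H(\lfloor X_1\rfloor)<\infty$. The criterion is unchanged if (iii) is replaced by either of Lim's series conditions. It is met whenever $E\log(1+|X_1|)<\infty$, as Gibbs' inequality with weights proportional to $(1+|z|)^{-d-1}$, $z\in\mathbb Z^d$, shows.

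The proof of Theorem 1 uses the sample only through (4), which concerns $\mu_I$ and $\mu_J$ separately. This is why one argument serves both estimators, and why the dependence between the two halves of the sample in $\mathbf H_{2n}$ needs no attention.

We obtain no rate of convergence, so Lim's conjecture on $\sqrt n$-consistency is not addressed. Theorem 2 chooses the grids after the density. It therefore does not settle the conjecture of Devroye and Györfi (2021) that no deterministic sequence of partitions gives consistency for every density of finite entropy.
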